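\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title[A power saving over the eigenvalue bounds]{A Power Saving over the Eigenvalue Bounds\\ for Nonbinary Codes of Large Even Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Abiad, Peters and Ravagnani bounded the size of phase-rotation codes by means of their Eigenvalue Method. We improve on this method for nonbinary codes of large even distance. For $q\ge3$, $t\ge1$ and $n\ge2t+2$, we prove that a $q$-ary code of length $n$ and minimum Hamming distance $2t+2$, linear or not, has at most $\kappa\,t^{-1/300}q^n/\big(\binom nt(q-1)^t\big)$ words, where $\kappa$ is an absolute constant. The same saving over sphere packing holds in the phase-rotation metric. In contrast, for fixed $q\ge3$ and $t$ and growing length, the Ratio-type bound for the phase-rotation graph and Delsarte's bound for the Hamming scheme save at most a factor $q+o(1)$. The new bound thus beats both by a power of the distance once $t$ is large in terms of $q$. For binary phase-rotation codes of large even length, we also improve the closed formulas of Abiad, Peters and Ravagnani at distances $2$ and $4$.

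\medskip
\noindent\textbf{Keywords:} eigenvalue bounds, sphere-packing bound, nonbinary code, phase-rotation metric, Delsarte's bound.\\
\noindent\textbf{MSC:} 94B65, 05C50
\end{abstract}

\maketitle

\section{Introduction}

Many metrics in coding theory are geodesic distances of graphs. A code of minimum distance at least $k+1$ is then a $k$-independent set, and its size can be estimated from the spectrum of the graph. Abiad, Peters and Ravagnani~\cite{APR} developed this approach under the name of the \emph{Eigenvalue Method}, using the Inertia-type and Ratio-type bounds of~\cite{ACF}. Their principal application is to the phase-rotation metric. They evaluate the optimal Ratio-type bound in closed form for distances $2$, $3$ and $4$, and by linear programming for larger distances.

A natural yardstick for such results is sphere packing. Write
\[
v_t(n):=\binom nt(q-1)^t
\]
for the size of a Hamming sphere of radius $t$. Let $A_q(n,d)$ and $A_q^{\pr}(n,d)$ be the largest sizes of $q$-ary codes of length $n$ and minimum distance at least $d$ in the Hamming and phase-rotation metrics. Sphere packing gives $A_q^{\pr}(n,2t+2)\le q^n/v_t(n+1)$ for $n\ge 2t+1$. For fixed $q\ge3$, the formulas of~\cite[Section 4.3]{APR} for distances $2$ and $4$ improve this by a factor tending to $q$. We show in Proposition~\ref{prop:barrier} that at no fixed even distance $2t+2\ge4$ can the Ratio-type bound save asymptotically more. The same limit applies to Delsarte's linear program~\cite{Del} for the Hamming scheme, which in that scheme is at least as strong as the Ratio-type bound~\cite[Lemma 3.3]{AKPZ}.

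Larger savings are known under additional hypotheses. The Elias bound provides them when $t$ is at least a suitable multiple of $\sqrt n$. For linear codes of distance four with $q\ge3$, the cap set theorem of Ellenberg and Gijswijt~\cite{EG} saves a power of $n$. Yekhanin~\cite{Yek} recently showed that linearity is essential there, since $A_q(n,4)=q^n/n^{1+o(1)}$ for fixed $q$. We know of no published bound that saves a power of $t$ for unrestricted codes with $t=o(\sqrt n)$.

Our main result, Theorem~\ref{th:main}, gives such a saving at every length. There is an absolute constant $\kappa$ such that
\[
A_q(n,2t+2)\le\frac{\kappa}{t^{1/300}}\cdot\frac{q^n}{v_t(n)}
\qquad(q\ge3,\ t\ge1,\ n\ge2t+2).
\]
For prime powers $q\ge3$ and $n\ge2t+1$ it follows that
\[
A^{\pr}_q(n,2t+2)\le\frac{\kappa}{t^{1/300}}\cdot\frac{q^n}{v_t(n+1)}.
\]
We have not optimized the exponent or computed $\kappa$. These bounds improve on the eigenvalue bounds only when $t$ is large in terms of $q$. In particular, they do not improve the nonbinary formulas of~\cite{APR} for distance at most four, and we claim nothing for odd distances. For $q=2$, a short separate argument improves the formulas of~\cite{APR} at distances $2$ and $4$ for all large even lengths.

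The proof of the main result is spectral, but it uses fractional powers of the normalized adjacency operator $T$ where the Eigenvalue Method uses polynomials. Let $g$ be the density of the set of words at distance exactly $t$ from the code. This set is nearly independent, which says that the first spectral moment $\langle Tg,g\rangle$ nearly vanishes. Because the set is a union of large spheres, we are able to deduce that the signed fractional moments $\langle\sgn(T)|T|^\zeta g,g\rangle$ with $\re\zeta=1/4$ are small as well, unless the code is sparse. The spectral mass of $g$ at the eigenvalue $1$ must then be balanced by mass near $-1$. For $q\ge3$ there are no eigenvalues there.

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:method} develops the estimates for fractional powers. Section~\ref{sec:results} derives the bounds for the Hamming, projective and phase-rotation metrics and compares them with the earlier methods. Binary codes are the subject of Section~\ref{sec:binary}.

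\section{Preliminaries}\label{sec:prelim}

Inner products are linear in the first argument. The indicator function of a set $I$ is $1_I$.

\subsection{Coding theory}
Codes need not be linear, and a single word counts as a code. In the Hamming metric we take the alphabet to be $\Z_q=\Z/q\Z$, so $q$ need not be a prime power. We use the following classical result.

\begin{theorem}[{Elias bound, \cite[Section 5.2]{vL}}]\label{th:elias}
Let $\vartheta=1-1/q$, and let $w\le\vartheta n$ be a positive integer with $w^2-2\vartheta nw+\vartheta nd>0$. Then
\[
A_q(n,d)\le\frac{\vartheta nd}{w^2-2\vartheta nw+\vartheta nd}\cdot\frac{q^n}{\sum_{i\le w}v_i(n)}.
\]
\end{theorem}

Let $\mathcal F$ be a family of one-dimensional subspaces spanning $\F_q^n$. The \emph{projective $\mathcal F$-distance}~\cite{GS} between $x$ and $y$ is the least number of members of $\mathcal F$ whose span contains $x-y$. The \emph{phase-rotation distance} is the case where $\mathcal F$ consists of the $n$ coordinate axes and the span of the all-ones vector. It is the geodesic distance of a Cayley graph $G_{\pr}(\F_q^n)$.

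\subsection{Graph theory}
The bound against which we compare is the following.

\begin{theorem}[{Ratio-type bound, \cite[Theorem 3.2]{ACF}}]\label{th:ratio}
Let $G$ be a regular graph with adjacency matrix $A$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_{|G|}$. Let $p$ be a real polynomial of degree at most $k$. Let $W(p)$ be the largest diagonal entry of $p(A)$, and let $\lambda(p)=\min_{i\ge2}p(\lambda_i)$. If $p(\lambda_1)>\lambda(p)$, then a set of vertices at pairwise distance greater than $k$ has size at most
\[
|G|\,\frac{W(p)-\lambda(p)}{p(\lambda_1)-\lambda(p)}.
\]
\end{theorem}

From now on $A$ is the adjacency matrix of the Hamming graph on $\Z_q^n$. Its degree is $D=(q-1)n$, and its eigenvalues are $D-qi$ with multiplicity $v_i(n)$, for $0\le i\le n$. The next lemma is a form of the known decomposition of $\ell^2(\Z_q^n)$ under the Terwilliger algebra; see~\cite{GST}.

\begin{lemma}\label{lem:chains}
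The space $\ell^2(\Z_q^n)$ has a real orthonormal basis that is a disjoint union of \emph{chains}. Each chain has integer parameters $h,s\ge0$ and consists of functions $e_w$ for $h+s\le w\le n-s$, where $e_w$ is supported on the words of weight $w$. Moreover
\[
Ae_w=b_{w+1}e_{w+1}+a_we_w+b_we_{w-1},
\]
where terms outside the chain are omitted, and
\[
a_w=(q-2)w-(q-1)h,\qquad b_w=\sqrt{(q-1)(w-h-s)(n-s-w+1)}.
\]
Exactly one chain has $h=s=0$, and it consists of the normalized indicators of the spheres about $0$.
\end{lemma}

\begin{proof}
In one coordinate, let $V$ be spanned by the indicator of $0$ and the normalized indicator of $\Z_q\setminus\{0\}$. The adjacency matrix acts on $V$ as $\left(\begin{smallmatrix}0&\sqrt{q-1}\\ \sqrt{q-1}&q-2\end{smallmatrix}\right)$. It acts as $-1$ on $V^\perp$, whose elements vanish at $0$. Choose $h$ coordinates, and in each of them a member of a fixed real orthonormal basis of $V^\perp$. The other coordinates carry $V^{\otimes(n-h)}$.

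By the representation theory of $\mathfrak{sl}_2$, this tensor power splits orthogonally into strings running from weight $s$ to weight $n-h-s$. Along a string, the standard raising operator has coefficient $\sqrt{(i-s)(n-h-s-i+1)}$ from weight $i-1$ to weight $i$. The diagonal part of $A$ is $(q-2)i-h$. Substituting $i=w-h$ gives the formulas. The only string with $s=0$ consists of the symmetric tensors.
\end{proof}

On a given chain we set $a_w=0$ if it has no element of weight $w$, and $b_w=0$ unless it has elements of both weights $w-1$ and $w$.

\subsection{Polynomials}
Let $\Pol_J$ be the space of complex polynomials $p=\sum_jp_jx^j$ of degree at most $J$, with $\|p\|_\infty=\max_{[-1,1]}|p|$. We need three standard facts; see~\cite{BE}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Markov's inequality states that $\|p'\|_\infty\le J^2\|p\|_\infty$. Hence $xp'(x)$ and $(p(x)-p(y))/(x-y)$ are bounded by $J^2\|p\|_\infty$ for $x,y\in[-1,1]$.
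\item\label{F2} Bernstein's inequality gives $|p|\le(1+\sqrt2)^J\|p\|_\infty$ on the unit circle. Hence $|p_j|\le3^J\|p\|_\infty$.
\item\label{F3} There are $J+1$ points of $[-1,1]$ whose Lagrange basis polynomials have norm at most $1$. It suffices to maximize the modulus of the Vandermonde determinant.
\end{enumerate}

\begin{lemma}\label{lem:mult}
Let $J\ge1$ and $\ell\ge2J^4$. Let $m_1,\dots,m_4$ be real numbers of modulus at least $\ell$, let $\sigma_1,\dots,\sigma_4\in\{\pm1\}$, and put $\omega_j=\prod_{0\le i<j}\prod_{\nu=1}^4(1+i/m_\nu)^{\sigma_\nu}$. Then for $p\in\Pol_J$,
\[
\Big\|\sum_jp_j\omega_jx^j-p\Big\|_\infty=O(J^4/\ell)\,\|p\|_\infty,
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
For a sequence $\beta=(\beta_0,\dots,\beta_J)$, let $\|\beta\|_*$ be the norm of the linear map $x^j\mapsto\beta_jx^j$ on $\Pol_J$. This norm is submultiplicative for termwise products. It equals the norm of the functional $p\mapsto\sum_jp_j\beta_j$, because the substitution $x\mapsto yx$ with $y\in[-1,1]$ does not increase $\|p\|_\infty$.

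By~\ref{F1}, the sequence $\beta_j=j$ has norm at most $J^2$. Applying the functional of $\beta$ to $(p(x)-p(1))/(x-1)$ shows that the sequence of partial sums $\sum_{i<j}\beta_i$ has norm at most $J^2\|\beta\|_*$. Expanding the logarithms, we get
\[
\|\log\omega\|_*\le4J^2\sum_{k\ge1}(J^2/\ell)^k\le8J^4/\ell.
\]
Thus $\|\omega-1\|_*\le\exp(8J^4/\ell)-1$.
\end{proof}

The next argument is the Blaschke product argument familiar from the M\"untz--Sz\'asz theorem~\cite[Chapter 4]{BE}.

\begin{lemma}\label{lem:blaschke}
Let $\re z=1/8$, and let $\mathcal J$ be the set of even, or the set of odd, integers in $[1,J]$. There are complex numbers $p_j$, $j\in\mathcal J$, such that every bounded holomorphic function $H$ on $\{\re\zeta>0\}$ satisfies
\[
\Big|H(z)-\sum_{j\in\mathcal J}p_jH(j)\Big|=O\Big(\big((1+|z|)/J\big)^{1/8}\Big)\sup|H|,
\]
with an absolute implied constant. Moreover $p=\sum_{j\in\mathcal J}p_jx^j$ has $\|p\|_\infty\le2$.
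\end{lemma}

\begin{proof}
Put $B(\zeta)=\prod_{j\in\mathcal J}(j-\zeta)/(j+\zeta)$. If $H$ vanishes on $\mathcal J$, the maximum principle gives $|H(z)|\le|B(z)|\sup|H|$. By the Hahn--Banach theorem, evaluation at $z$ extends from these $H$ to a functional of norm at most $|B(z)|$ on all bounded holomorphic functions. The extension differs from evaluation at $z$ by a functional that vanishes whenever $H$ vanishes on $\mathcal J$. That functional is a linear combination of the evaluations at $j\in\mathcal J$. This gives coefficients $p_j$ with error at most $|B(z)|\sup|H|$.

We have $|B(z)|\le1$ and $|(j-z)/(j+z)|^2=1-j/(2|j+z|^2)$. With $y=1+|z|$ we also have $j/|j+z|^2\ge1/j-2y/j^2$. For $y\le J$, summing over the $j\in\mathcal J$ with $j\ge y$ gives
\[
\log|B(z)|\le-\frac14\sum_{j\in\mathcal J}\frac{j}{|j+z|^2}\le-\frac18\log\frac Jy+O(1).
\]
For $y>J$ the bound $|B(z)|\le1$ suffices. Finally, $H(\zeta)=x^\zeta$ shows that $|p(x)|\le2$ for $0<x\le1$, and $p$ is even or odd.
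\end{proof}

\section{Fractional powers of the adjacency operator}\label{sec:method}

Throughout this section $q\ge3$, the integer $t$ exceeds a sufficiently large absolute constant, and $t^2<4n$. We fix a code $\C\subseteq\Z_q^n$ of minimum distance at least $2t+2$ and abbreviate $v_w=v_w(n)$. All implied constants are absolute. Put
\[
K=\frac{q^n}{|\C|v_t},\qquad\eps=t^{-1/50},\qquad J=\lceil\eps^{-4}\rceil,\qquad\ell=\frac{\eps^2t}{100},\qquad\rho=\frac{\eps^2}{200}.
\]
Then $t/n<4\eps^{50}$ and $\ell=\eps^{-48}/100$. Our goal is a lower bound on $K$.

Functions on $\Z_q^n$ are complex-valued. The mean $\E$, the inner product and the norm $\|\cdot\|$ now refer to the uniform probability measure. The operator $T=A/D$ has spectrum in $[-1/2,1]$. Let $\Pi$ be the orthogonal projection onto the eigenspaces with $|\lambda|\ge\eps$. For $\re\zeta>0$, define
\[
S^+_\zeta=|T|^\zeta,\qquad S^-_\zeta=\sgn(T)|T|^\zeta,
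\]
both being zero on $\ker T$. These contractions depend holomorphically on $\zeta$, and $(S^\pm_\zeta)^*=S^\pm_{\bar\zeta}$. For a positive integer $j$, the power $T^j$ equals $S_j^+$ if $j$ is even and $S_j^-$ if $j$ is odd.

\subsection{Spheres around the code words}
Let $g_w$ be the density of $c+e$ with respect to the uniform measure, where $c\in\C$ and a word $e$ of weight $w$ are chosen uniformly and independently. Write $g=g_t$, and let $I$ be the set of words at distance exactly $t$ from $\C$. The balls of radius $t$ about the code words are disjoint, so
\begin{equation}\label{eq:g}
K\ge1,\qquad g=K1_I,\qquad\|g\|=\sqrt K,\qquad g_{t-1}\le Kv_t/v_{t-1}.
\end{equation}

\begin{lemma}\label{lem:spheres}
We have $g_{t+j}\le2K$ for $0\le j\le3J$. If $\phi$ is supported on $I$, then $\|1_IT\phi\|\le(t/n)\|\phi\|$.
\end{lemma}

\begin{proof}
A code word $c$ at distance $t+j$ from a word $y$ yields $\binom{t+j}j$ words at distance $j$ from $y$ and $t$ from $c$. Different code words yield different words. Hence
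\[
g_{t+j}(y)\le\frac{Kv_tv_j}{v_{t+j}\binom{t+j}j}=K\frac{\binom nj}{\binom{n-t}j}\le K\exp\Big(\frac{jt}{n-t-j}\Big)\le2K.
\]
Two adjacent words of $I$ lie on the sphere about the same code word, by the distance assumption. They differ in one of the $t$ coordinates where both differ from that code word. So $I$ induces a regular graph of degree $t(q-2)$, and $t(q-2)/D\le t/n$.
\end{proof}

Let $\mathcal K$ be the space of functions of a pair $(c,\xi)$, where $c\in\C$ and $\xi$ is a chain from Lemma~\ref{lem:chains}. Its inner product averages over $c$ and sums over $\xi$. For a function $X$ on $\Z_q^n$, define $P_wX\in\mathcal K$ by
\[
(P_wX)(c,\xi)=v_w^{-1/2}\sum_{y\in\Z_q^n}X(c+y)\,e^\xi_w(y),
\]
where $e^\xi_w$ is the element of weight $w$ in $\xi$, or $0$ if there is none. Parseval's identity on each sphere gives
\begin{equation}\label{eq:parseval}
\langle P_wX,P_wY\rangle=\langle g_wX,Y\rangle.
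\end{equation}
We regard any number depending on the chain as a diagonal operator on $\mathcal K$. For $w<n$, Lemma~\ref{lem:chains} then reads
\begin{equation}\label{eq:rec}
P_wT=r_wP_{w+1}+f_wP_w+l_wP_{w-1},
\end{equation}
where the last term is absent for $w=0$, and
\[
r_w=\frac{b_{w+1}}D\sqrt{\frac{v_{w+1}}{v_w}},\qquad f_w=\frac{a_w}D,\qquad l_w=\frac{b_w}D\sqrt{\frac{v_{w-1}}{v_w}}.
\]
Substituting the values of $a_w$ and $b_w$ shows that $|f_w|$, $l_w$ and $b_w^2/D^2$ are at most $w/n$. It also shows that, whenever $r_w\ne0$,
\begin{equation}\label{eq:r}
r_w^2=\frac{w+1-h-s}{w+1}\cdot\frac{(n-s-w)(n-w)}{n^2}.
\end{equation}

Call a chain \emph{long} if $h+s\le t-\ell$, and let $Q$ be the projection of $\mathcal K$ onto the coordinates of the long chains. Near radius $t$, functions in the range of $\Pi$ live almost entirely on these chains.

\begin{lemma}\label{lem:short}
For $0\le j\le J$ we have $\|(1-Q)P_{t+j}\Pi\|\le16^{-J}\sqrt{2K}$.
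\end{lemma}

\begin{proof}
Let $N_w=\|(1-Q)P_w\Pi\|$ and $N_{-1}=0$. Let $0\le w<t+3J$. On a chain that is not long, \eqref{eq:r} gives $r_w^2\le(\ell+3J)/t\le\eps^2/50$. So $r_w$, $|f_w|$ and $l_w$ are at most $\eps/7$ on such chains. On the range of $\Pi$ the operator $T$ has an inverse of norm at most $1/\eps$. Hence \eqref{eq:rec} gives
\[
N_w\le\tfrac17(N_{w+1}+N_w+N_{w-1}).
\]
Let $M$ be the maximum of $4^{-w}N_w$ over $0\le w\le t+3J$. For $w<t+3J$ we obtain $4^{-w}N_w\le\frac17(4+1+\frac14)M=\frac34M$. The maximum is therefore attained at $w=t+3J$. Thus $N_{t+j}\le4^{j-3J}N_{t+3J}$, and $N_{t+3J}\le\sqrt{2K}$ by \eqref{eq:parseval} and Lemma~\ref{lem:spheres}.
\end{proof}

\subsection{Changing the radius}
Every long chain has elements of all weights from $t-1$ to $t+J$. On the long chains put $R=r_t^2$. By \eqref{eq:r} we have $\rho\le R\le1$. For $0\le j\le J$ and $p\in\Pol_J$, define
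\[
U_j=r_tr_{t+1}\cdots r_{t+j-1}\,QP_{t+j},\qquad U[p]=\sum_jp_jU_j.
\]
In particular $U_0=QP_t$, and by \eqref{eq:parseval}
\begin{equation}\label{eq:U0}
\|U_0X\|\le\sqrt K\,\|1_IX\|.
\end{equation}
We show that $U_j$ is close to $U_0T^j$. It is important that the error is measured by $\|p\|_\infty$, since the coefficients of $p$ may be exponentially larger.

\begin{lemma}\label{lem:radius}
For $p\in\Pol_J$ we have $\|U[p]-U_0\,p(T)\|=O(\eps^{13}\sqrt K)\,\|p\|_\infty$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the maximum of $\|U[p]\|$ over $p\in\Pol_J$ with $\|p\|_\infty\le1$. Since $l_wr_{w-1}=b_w^2/D^2$, equation \eqref{eq:rec} gives
\[
U_jT-U_{j+1}=\frac{a_{t+j}}DU_j+\frac{b_{t+j}^2}{D^2}U_{j-1}\qquad(1\le j<J).
\]
For $j=0$ the last term is replaced by $l_tQP_{t-1}$, which has norm at most $\sqrt{Kt/n}$ by \eqref{eq:g}, \eqref{eq:parseval} and $b_t^2/D^2\le t/n$.

On each long chain, $a_{t+j}/D$ and $b_{t+j}^2/D^2$ are polynomials in $j$ of degree at most two, with coefficients $O(t/n)$. Let $L\in\Pol_{J-1}$. Multiplying its coefficients by $j$ replaces $L$ by $xL'$, and shifting them down replaces $L$ by $(L-L(0))/x$. By~\ref{F1}, each of these operations increases the norm by a factor of at most $J^2$. Summing the recurrence against the coefficients of $L$ uses at most three such operations in each term. Hence
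\begin{equation}\label{eq:defect}
\|U[xL]-U[L]T\|=O\big(J^6\Gamma t/n+\sqrt{Kt/n}\big)\|L\|_\infty.
\end{equation}

Let $x_1,\dots,x_J$ be the points given by~\ref{F3} for $\Pol_{J-1}$, with Lagrange polynomials $L_i$. For $p\in\Pol_J$ put $G_i(y)=(p(x_i)-p(y))/(x_i-y)$. Then
\[
p(x)-p(y)=\sum_i(x-y)L_i(x)G_i(y).
\]
Applying the linear map $x^jy^k\mapsto U_jT^k$ yields
\[
U[p]-U_0\,p(T)=\sum_i\big(U[xL_i]-U[L_i]T\big)G_i(T).
\]
By~\ref{F1} we have $\|G_i(T)\|\le J^2\|p\|_\infty$. So \eqref{eq:defect} gives
\[
\|U[p]-U_0\,p(T)\|=O\big(J^9\Gamma t/n+J^3\sqrt{Kt/n}\big)\|p\|_\infty=O\big(\eps^{14}\Gamma+\eps^{13}\sqrt K\big)\|p\|_\infty.
\]
Together with \eqref{eq:U0}, this shows that $\Gamma\le\sqrt K+O(\eps^{14}\Gamma+\eps^{13}\sqrt K)$. Therefore $\Gamma\le2\sqrt K$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:bilinear}
Let $p\in\Pol_J$, and let $X,Y$ be functions with $\Pi X=X$. Then
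\[
\sum_jp_j\rho^j\langle g_{t+j}X,Y\rangle=\sum_jp_j\big\langle(\rho/R)^jU_0T^jX,\,U_0T^jY\big\rangle+O(\eps^5K)\,\|p\|_\infty\|X\|\|Y\|.
\]
\end{proposition}

\begin{proof}
We may assume that $\|p\|_\infty=\|X\|=\|Y\|=1$. Use \eqref{eq:parseval} and split $\mathcal K$ by means of $Q$. By~\ref{F2} and Lemmas~\ref{lem:spheres} and~\ref{lem:short}, the chains that are not long contribute at most $2K(J+1)(3/16)^J=O(\eps^5K)$ to the left side. The long chains contribute
\begin{equation}\label{eq:long}
\sum_jp_j\big\langle\omega_j(\rho/R)^jU_jX,\,U_jY\big\rangle,\qquad\text{where }\ \omega_j=\prod_{0\le i<j}\frac{r_t^2}{r_{t+i}^2}.
\end{equation}
By \eqref{eq:r}, the sequence $\omega_j$ has the form required in Lemma~\ref{lem:mult}. The four numbers $m_\nu$ are $t+1-h-s$, $t+1$, $-(n-s-t)$ and $-(n-t)$. So on each long chain the polynomial $\tilde p=\sum_jp_j\omega_jx^j$ satisfies $\|\tilde p-p\|_\infty=O(\eps^{32})$.

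Let $x_0,\dots,x_J$ be the points given by~\ref{F3} for $\Pol_J$, with Lagrange polynomials $L_i$. Since $U_j=\sum_ix_i^jU[L_i]$, the sum in \eqref{eq:long} equals
\[
\sum_{i,k}\big\langle\tilde p(\rho x_ix_k/R)\,U[L_i]X,\,U[L_k]Y\big\rangle.
\]
Here $\rho x_ix_k/R\in[-1,1]$ on every long chain. Replace $\tilde p$ by $p$, and each $U[L_i]$ by $U_0L_i(T)$. By Lemma~\ref{lem:radius}, the total error is $O(J^2\eps^{13}K)=O(\eps^5K)$. As $\sum_ix_i^jL_i(T)=T^j$, the resulting expression is the sum on the right side of the proposition.
\end{proof}

\subsection{Fractional moments}
Fix $z$ with $\re z=1/8$, and put
\[
\Delta=(1+|z|)^{1/8}\eps^{1/4}K.
\]
We now pass from integer exponents to the exponent $z$. Roughly speaking, if $S^\pm_zX$ vanishes on $I$, then the pointwise product of $X$ and $S_z^\pm g$ vanishes.

\begin{proposition}\label{prop:frac}
For each sign there is a function $F^\pm$ with the following properties.
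\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|F^\pm-S^\pm_zg\|=O(\Delta)$.
\item $\|F^\pm X\|=O(\Delta)$ whenever $\Pi X=X$, $\|X\|\le3$ and $\|1_IS^\pm_zX\|\le2\sqrt\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix the sign and omit it. Take $p$ from Lemma~\ref{lem:blaschke}, using the even integers for the sign $+$ and the odd integers for the sign $-$. Let $\Pi X=X$, and let $Y$ be arbitrary. The function
\[
H(\zeta)=\big\langle(\rho/R)^\zeta U_0S_\zeta X,\,U_0S_{\bar\zeta}Y\big\rangle
\]
is holomorphic on $\re\zeta>0$. It is bounded there by $K\|X\|\|Y\|$, because $0<\rho/R\le1$. For $j\in\mathcal J$, the value $H(j)$ is the inner product on the right side of Proposition~\ref{prop:bilinear}. Since $J^{-1/8}\le\sqrt\eps$, that proposition and Lemma~\ref{lem:blaschke} give
\begin{equation}\label{eq:H}
\sum_jp_j\rho^j\langle g_{t+j}X,Y\rangle=H(z)+O\big((1+|z|)^{1/8}\sqrt\eps\,K\big)\|X\|\|Y\|.
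\end{equation}

Let $R_0$ be the value of $R$ on the chain with $h=s=0$, which is long. Define
\[
F=(R_0/\rho)^z\sum_jp_j\rho^jg_{t+j},
\]
and note that $|(R_0/\rho)^z|\le\rho^{-1/8}=O(\eps^{-1/4})$.

Take first $X=1$. Then $S_zX=1$, and $P_t1$ is supported on the chain with $h=s=0$. By \eqref{eq:parseval},
\[
H(z)=(\rho/R_0)^z\langle g,S_{\bar z}Y\rangle=(\rho/R_0)^z\langle S_zg,Y\rangle.
\]
So \eqref{eq:H} gives $\langle F-S_zg,Y\rangle=O(\Delta)\|Y\|$ for all $Y$, which is (i).

For $X$ as in (ii), inequality \eqref{eq:U0} gives $|H(z)|\le2\sqrt\eps\,K\|Y\|$. So \eqref{eq:H} gives $\langle FX,Y\rangle=O(\Delta)\|Y\|$ for all $Y$, which is (ii).
\end{proof}

The next step uses the near-independence of $I$. It splits the constant function $1$ into a part nearly annihilated by $F^+$ and a part nearly annihilated by $F^-$. Write $g^{(\lambda)}$ for the component of $g$ in the $\lambda$-eigenspace of $T$.

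\begin{proposition}\label{prop:moments}
We have
\[
\sum_{\lambda\ne0}\sgn(\lambda)|\lambda|^{2z}\|g^{(\lambda)}\|^2=O\big(\Delta\sqrt K+\Delta^2\big).
\]
\end{proposition}

\begin{proof}
Among the real functions supported on $I$, let $\phi$ minimize
\[
\big\||T|^{1/2}(\phi-1)\big\|^2+\eps\|\phi\|^2.
\]
The value at $\phi=0$ is $1$. Hence $\|\phi\|\le\eps^{-1/2}$ and $\||T|^{1/2}\phi\|\le2$. At the minimum we have $1_I(|T|\phi-1)=-\eps\phi$. Combining this with Lemma~\ref{lem:spheres} and $t/n\le\eps$, we get
\begin{equation}\label{eq:phi}
\|1_IT\phi\|\le\sqrt\eps,\qquad\big\|1_I(1-|T|\phi)\big\|\le\sqrt\eps.
\end{equation}

Put $X=\Pi S^-_{1-z}\phi$. Then $\|X\|\le\||T|^{7/8}\phi\|\le2$, and both $X$ and $1-X$ are fixed by $\Pi$. Moreover
\[
S_z^+X=\Pi T\phi,\qquad S_z^-(1-X)=1-\Pi|T|\phi.
\]
Dropping $\Pi$ changes each right side by a function of norm at most $\eps\|\phi\|\le\sqrt\eps$. By \eqref{eq:phi} and Proposition~\ref{prop:frac}(ii), both $\|F^+X\|$ and $\|F^-(1-X)\|$ are $O(\Delta)$. Part (i) gives $\|F^\pm\|=O(\sqrt K+\Delta)$. Therefore
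\[
\E[F^+F^-]=\E\big[F^+X\cdot F^-\big]+\E\big[F^-(1-X)\cdot F^+\big]=O\big(\Delta\sqrt K+\Delta^2\big).
\]
By (i), the same estimate holds for $\E[(S_z^+g)(S_z^-g)]$. The functions $g^{(\lambda)}$ are real and mutually orthogonal, so this mean is the sum in the statement.
\end{proof}

\section{Improved bounds in three metrics}\label{sec:results}

We first finish the argument for the Hamming metric. We then transfer the bound to projective metrics, and in particular to the phase-rotation metric.

\subsection{Hamming metric}

\begin{theorem}\label{th:main}
There is an absolute constant $\kappa$ such that, for all integers $q\ge3$, $t\ge1$ and $n\ge2t+2$,
\[
A_q(n,2t+2)\le\frac{\kappa}{t^{1/300}}\cdot\frac{q^n}{\binom nt(q-1)^t}.
\]
\end{theorem}

\begin{proof}
Take an optimal code $\C$ and put $K=q^n/(|\C|v_t)$. We must show that $K\ge t^{1/300}/\kappa$. Since $K\ge1$, we may assume that $t$ is large.

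\textbf{Case $t^2<4n$.} We use the notation of Section~\ref{sec:method}. Fix a smooth function $\psi\ge0$ with $\psi(0)=1$ and compact support in $(-\log2,\log2)$. Write $\psi(y)=\int_{\mathbb R}\widehat\psi(\tau)e^{2i\tau y}\,d\tau$, where $\widehat\psi$ decays faster than any power. Apply Proposition~\ref{prop:moments} with $z=1/8+i\tau$, multiply by $\widehat\psi(\tau)$ and integrate. This gives
\[
\sum_{\lambda\ne0}\sgn(\lambda)|\lambda|^{1/4}\psi(\log|\lambda|)\,\|g^{(\lambda)}\|^2=O\big(\eps^{1/4}K^{3/2}+\eps^{1/2}K^2\big).
\]
Since $q\ge3$, every negative eigenvalue of $T$ has modulus at most $1/2$, and its term vanishes. The other terms are nonnegative, and the term for $\lambda=1$ is $(\E g)^2=1$. As $\eps^{1/2}K^2\le(\eps^{1/4}K^{3/2})^2$, the quantity $\eps^{1/4}K^{3/2}$ is at least a positive absolute constant. So $K$ is at least a positive absolute constant times $\eps^{-1/6}=t^{1/300}$.

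\textbf{Case $t^2\ge4n$.} Put $j=\lfloor t^2/(4n)\rfloor\ge1$ and $w=t+1+j$. Then $w\le\frac98(t+1)\le\frac9{16}n\le\vartheta n$. In Theorem~\ref{th:elias} with $d=2t+2$, the denominator is $w^2-2\vartheta nj\ge t^2/2$. Hence $|\C|\le(8n/t)\,q^n/v_w$. For $i<w$,
\[
\frac{v_{i+1}}{v_i}\ge\frac{2(n-w)}w\ge\frac{7n}{9(t+1)}\ge\frac{14}9.
\]
It follows that
\[
K\ge\frac t{8n}\Big(\frac{7n}{9(t+1)}\Big)^2\Big(\frac{14}9\Big)^{j-1}.
\]
This is at least a positive absolute constant times $jn/t$, and $jn/t\ge t/8$.
\end{proof}

\subsection{Projective metric}
A projective metric is a quotient of a Hamming metric~\cite{GS,RS}. This lets us lift codes.

\begin{corollary}\label{cor:proj}
Let $q\ge3$ be a prime power and $t\ge1$. Let $\mathcal F$ consist of $m\ge2t+2$ one-dimensional subspaces that span $\F_q^n$, any $2t+1$ of which are independent. Then every code $\C\subseteq\F_q^n$ of minimum projective $\mathcal F$-distance at least $2t+2$ satisfies $|\C|\le\kappa\,t^{-1/300}q^n/v_t(m)$.
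\end{corollary}

\begin{proof}
Let $\pi\colon\F_q^m\to\F_q^n$ be a linear map sending the standard basis vectors to generators of the members of $\mathcal F$. It is surjective and does not increase distances. Nonzero vectors in its kernel have Hamming weight at least $2t+2$. So $\pi^{-1}(\C)$ has minimum Hamming distance at least $2t+2$, and it has $q^{m-n}|\C|$ words. Apply Theorem~\ref{th:main}.
\end{proof}

\subsection{Phase-rotation metric}
Here $m=n+1$, and any $n$ members of $\mathcal F$ are independent. Corollary~\ref{cor:proj} therefore specializes as follows.

\begin{corollary}\label{cor:pr}
For every prime power $q\ge3$, every $t\ge1$ and every $n\ge2t+1$,
\[
A_q^{\pr}(n,2t+2)\le\frac{\kappa}{t^{1/300}}\cdot\frac{q^n}{\binom{n+1}t(q-1)^t}.
\]
\end{corollary}

We compare this with the best that the earlier methods can give. Let $K_w(i)$ be the Krawtchouk polynomials for length $N$. Delsarte's bound on $A_q(N,d)$ is the maximum of $\sum_wB_w$ over the nonnegative vectors $(B_0,\dots,B_N)$ with $B_0=1$, $B_1=\dots=B_{d-1}=0$ and $\sum_wB_wK_i(w)\ge0$ for all $i$.

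\begin{proposition}\label{prop:barrier}
Fix $q\ge3$ and $t\ge1$, and let $N=n+1\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $q$ is a prime power, the best bound obtainable from Theorem~\ref{th:ratio} for $G_{\pr}(\F_q^n)$ with $k=2t+1$ is at least $(1-o(1))\,q^{n-1}/v_t(N)$.
\item Delsarte's bound on $A_q(N,2t+2)$ is at least $(1-o(1))\,q^{N-1}/v_t(N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $0<\gamma<1$. In this proof $D=(q-1)N$ and $v_w=v_w(N)$, and constants may depend on $q$, $t$ and $\gamma$. Put $x_i=(D-qi)/\sqrt D$. Let $\nu$ be the measure with mass $v_i/q^N$ at $x_i$, for $0\le i\le N$. It is a standardized binomial law, so its moments tend to the Gaussian moments. We construct a probability measure $\mu=\sum_i\mu_i\delta_{x_i}$ with the same moments as $\nu$ up to order $2t+1$.

Set $\mu_0=\gamma\,t!/(qD^t)$ and $\mu_N=(q-1)^{2t+1}\mu_0$. Since $x_0=\sqrt D$ and $x_N=-\sqrt D/(q-1)$, these two atoms contribute $o(1)$ to the moments of order below $2t$. They contribute $\gamma\,t!$ at order $2t$ and $0$ at order $2t+1$.

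Let $\eta_k$ be the Gaussian quadrature measure with $k$ nodes for the standard normal law. It is symmetric and has positive weights. It has the normal moments up to order $2k-1$, and its moment of order $2k$ is smaller than the normal one by $k!$. So the moments that remain to be matched converge to those of $\gamma\eta_t+(1-\gamma)\eta_{2t+2}$. Move each atom of this last measure to the nearest $x_i$. By the invertibility of the Vandermonde matrix, changing $2t+2$ of the weights by $o(1)$ makes the match exact, and the weights stay positive. This defines $\mu$. All its atoms other than $x_0$ and $x_N$ lie in a bounded interval, and $\mu_0\sim\gamma/(qv_t)$.

(i) The distinct eigenvalues of $G_{\pr}(\F_q^n)$ are $D-qi$ for $0\le i\le N$, $i\ne1$; see~\cite[Section 4.3]{APR}. For large $N$ we have $\mu_1=0$. The graph is the quotient of the Hamming graph on $\F_q^N$ by a subspace of minimum weight $N$. So the two graphs have equally many closed walks of each length less than $N$ at a vertex. For $\deg p\le2t+1$ this gives
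\[
W(p)-\lambda(p)=\sum_i\mu_i\big(p(D-qi)-\lambda(p)\big)\ge\mu_0\big(p(D)-\lambda(p)\big).
\]
Thus the bound of Theorem~\ref{th:ratio} is at least $q^n\mu_0$.

(ii) Put $B_w=\sum_i\mu_iK_w(i)$. The moment conditions give $B_0=1$ and $B_1=\dots=B_{2t+1}=0$. Krawtchouk inversion gives $\sum_wB_wK_i(w)=q^N\mu_i\ge0$, and in particular $\sum_wB_w=q^N\mu_0$. It remains to check that $B_w\ge0$ for $w\ge2t+2$.

For such $w$ and large $N$ we have $v_w\ge v_{2t+2}$, because $q\ge3$. If $x_i$ is bounded, then $q^N/v_i=O(\sqrt N)$ by Stirling's formula. The identity $\sum_iv_iK_w(i)^2=q^Nv_w$ then gives $|K_w(i)|/v_w=O(N^{-t-3/4})=o(\mu_0)$, uniformly in $w$. Finally $K_w(0)=v_w$ and $|K_w(N)|=(q-1)^{-w}v_w$. Hence
\[
B_w/v_w\ge\mu_0\big(1-(q-1)^{2t+1-w}-o(1)\big)>0.
\]
Both statements follow on letting $\gamma$ tend to $1$.
\end{proof}

So for fixed $q\ge3$ and $t$ and large lengths, each of these two bounds is at least $(1-o(1))\,t^{1/300}/(\kappa q)$ times the corresponding bound of Corollary~\ref{cor:pr} or Theorem~\ref{th:main}.

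\section{Bounds and tightness for binary phase-rotation codes}\label{sec:binary}

The proof of Theorem~\ref{th:main} does not apply to $q=2$, where $-1$ is an eigenvalue of $T$. For even lengths there is a smaller saving of a different origin. It is a direct consequence of Kleitman's diameter theorem~\cite{Kle}: a subset of $\F_2^n$ of diameter at most $2r<n$ has at most $V(n,r):=\sum_{i\le r}\binom ni$ elements. The case $t=0$ below, which is the independence number of the folded cube, is a restatement of that theorem. Semidefinite bounds for codes in folded cubes were obtained in~\cite{HHGY}.

\begin{proposition}\label{prop:binary}
Let $t\ge0$, and let $n\ge2t+2$ be even. Then
\[
\frac{V(n,n/2-t-1)}{2^n}\,A_2(n,2t+1)\le A_2^{\pr}(n,2t+2)\le\frac{2^{n-1}-\frac12\binom n{n/2}}{V(n,t)}.
\]
\end{proposition}

\begin{proof}
Two binary words at Hamming distance $d$ have phase-rotation distance $\min\{d,n+1-d\}$. So $G_{\pr}(\F_2^n)$ is the cube $\F_2^{n+1}$ with antipodal words identified. As $n+1$ is odd, each antipodal pair contains exactly one word of even weight. A phase-rotation code of minimum distance at least $2t+2$ thus corresponds to a set of even-weight words of length $n+1$ with all distances in $[2t+2,\,n-2t-2]$. Deleting the last coordinate, it corresponds to a subset of $\F_2^n$ with all distances in $[2t+1,\,n-2t-2]$.

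The balls of radius $t$ about the words of such a subset are disjoint, and their union has diameter at most $n-2$. By Kleitman's theorem the union has at most $V(n,n/2-1)=2^{n-1}-\frac12\binom n{n/2}$ elements. This proves the upper bound. For the lower bound, intersect an optimal code of distance $2t+1$ with a ball of radius $n/2-t-1$ about a uniformly random center.
\end{proof}

For even $n$, the bounds of~\cite[Section 4.3]{APR} at distances $2$ and $4$ have the form $2^{n-1}(1-O(1/n))$ and $\frac{2^{n-1}}n(1-O(1/n))$. Proposition~\ref{prop:binary} replaces the last factor in each by $1-(1+o(1))\sqrt{2/(\pi n)}$, so it is stronger for all large even $n$. At distance $2$ its two sides agree. At distance $4$ and $n=2^m-2$, the shortened Hamming code gives $A_2(n,3)\ge2^n/(n+2)$. Along these lengths we therefore have
\[
A_2^{\pr}(n,4)=\frac{2^{n-1}}n\Big(1-\Theta\big(n^{-1/2}\big)\Big),
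\]
and the order of the saving cannot be improved.

\end{document}
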